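\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}
\title{Random feature neural networks need superpolynomially many nodes to learn the Black-Scholes max-call price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
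This article determines how many hidden nodes a random feature neural network needs in order to approximate the price of a max-call option on $d$ assets in the Black-Scholes model. Gonon proved bounds of the form $\mathrm{poly}(d)/\sqrt N$ for networks with $N$ nodes and integrable payoffs, and suggested on numerical evidence that they extend to this option. We show that they do not. For uniformly distributed log-prices we compute the limiting learning curve: if $\log N\sim\tau(\log d)^{5/4}$, then the unexplained fraction of the variance tends to $e^{-c\tau^2}$ with an explicit constant $c$. With polynomially many nodes the network is asymptotically no better than a constant, even if the biases and activation functions are trained.

For the uniform norm and for worst-case input distributions we show that the necessary width satisfies $\log\log N\sim c'\sqrt{\log d}$, again with an explicit constant. Here the lower bound holds for all networks with one hidden layer, without restrictions on the weights, and it is attained by random features.
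\end{abstract}

\section{Introduction}

Pricing an option on many assets, as a function of the initial prices, amounts to solving a high-dimensional Kolmogorov partial differential equation (PDE). Deep neural networks of polynomial size can approximate many such solutions, but training them is a non-convex problem. Random feature neural networks \citep{RR08} avoid this difficulty. They have one hidden layer whose weights are sampled once, so that training reduces to linear regression. It is therefore important to know which pricing functions they can represent with a moderate number of nodes.

\citet{Gonon21} gave a full error analysis of this method for Black-Scholes type PDEs. With $N$ nodes and multivariate $t$-distributed hidden weights, the approximation error on a cube $[-M,M]^d$ of log-prices is at most $\mathrm{poly}(d)/\sqrt N$. Corresponding bounds hold for the prediction error under every input distribution on the cube. The main hypotheses are that the payoff is integrable in the log-prices, with polynomially bounded integral, and that the volatility exceeds a threshold. That article ends with an experiment which satisfies neither hypothesis: a max-call option on $50$ equicorrelated assets, with uniformly sampled log-prices. The observed error decays like $N^{-1/2}$. This leads to the suggestion \citep[Section~5.3]{Gonon21} that the prediction error bound remains valid for this option, and that the hypotheses might be relaxed by a different proof.

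We answer this question in the negative and find the correct bounds. Let $H_d$ denote the max-call price as a function of the log-prices, and let $s=\sigma\sqrt{(1-\rho)T}$ for volatility $\sigma$, correlation $\rho$ and maturity $T$. Our first main result, Theorem~\ref{thm:curve}, concerns the setting of the experiment. If $X$ is uniform on the cube and $\log N/(\log d)^{5/4}\to\tau\in(0,\infty)$, then the random neural networks $H^{A,B}_W$ of \citet{Gonon21} satisfy
\begin{equation}\label{eq:intro1}
\frac{\inf_W\E_X[|H^{A,B}_W(X)-H_d(X)|^2]}{\Var(H_d(X))}\longrightarrow\exp\Big(-\frac{s\,\tau^2}{\sqrt2\,M}\Big)
\end{equation}
in probability. Since $\Var(H_d(X))=d^{-1+o(1)}$, this rules out every bound of the form $\mathrm{poly}(d)N^{-\alpha}$ with $\alpha>0$. The limit is the same if each node is given its own trainable activation function.

One might hope to restore the bound by sampling the hidden weights differently, or by training them. Our second main result, Theorem~\ref{thm:worst}, shows that this is impossible for guarantees that hold in the uniform norm or for all input distributions. For any fixed accuracy, the smallest width of a network with one hidden layer then satisfies
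\begin{equation}\label{eq:intro2}
\log\log N=(1+o(1))\,\frac Ms\sqrt{2\log d}.
\end{equation}
The lower bound allows arbitrary weights and arbitrary continuous activation functions, while the upper bound uses the same random networks as \eqref{eq:intro1}. For uncorrelated assets, deep networks of polynomial size approximate the max-call price uniformly \citep{EGJS22}. Thus \eqref{eq:intro2} also shows that depth is necessary for a standard pricing problem. Both results hold for every positive volatility.

The closest predecessor of \eqref{eq:intro1} is the theorem of \citet{GMMM21} that, for inputs on a sphere and fixed $k$, about $d^k$ random features fit the polynomials of degree $k$ and nothing more. \citet{MMM22} extend this to a framework which includes the discrete cube. These arguments use the spectral decomposition of the feature kernel, which is explicit because of the symmetries of the input law. On the solid cube, \citet{HSSV21} prove nearly matching bounds for Lipschitz classes. Their lower bounds, like those of \citet{YS19}, rest on a large family of nearly orthogonal targets. They do not apply to $H_d$, which is a single permutation-invariant function and is almost additive. We instead show that all networks with given random directions solve a common linear PDE with very small coefficients. This yields a degree barrier on the solid cube for growing $k$ and arbitrary activation functions (Theorem~\ref{thm:random}). The proof uses a splitting of the input law, a device we take from the Malliavin calculus of \citet{BC16}. Our upper bounds refine the sampling approach to polynomials of \citet{APVZ14} and \citet{YS19}.

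Concerning \eqref{eq:intro2}, lower bounds for shallow networks were proved for specially constructed functions by \citet{GIJK23} and \citet{GGJ23}. For the non-smooth function $\max_ix_i$, \citet{SRV24} obtain width $d^\ell$ at accuracy $d^{-\Theta(\ell)}$ under an exponential bound on the weights. We are not aware of an earlier superpolynomial lower bound for the max-call price. Our proof uses the rank of a matrix of partial derivatives, a classical tool \citep{NW96} which \citet{ZR26} recently applied to sums of ridge functions on cubes. It then passes to a univariate polynomial and applies Markov's inequality, following the scheme of \citet{NS94} and \citet{Razborov03}. The new step is Theorem~\ref{thm:arbitrary}, which moves mass across the whole cube and thereby gives the sharp constant.

The article is organized as follows. Section~\ref{sec:prelim} introduces the networks and proves an approximation bound for polynomials. Section~\ref{sec:lower} contains the two general lower bounds. Section~\ref{sec:price} studies the max-call price in high dimensions. Section~\ref{sec:learning} proves \eqref{eq:intro1} and \eqref{eq:intro2} and returns to the numerical experiment.

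\subsection{Notation}

We fix $M>0$, and $X$ is uniformly distributed on $[-M,M]^d$. For a function on $[-M,M]^d$ or $[-M,M]$, the norm $\|\cdot\|_2$ is the $L^2$-norm under the uniform probability measure and $\|\cdot\|_\infty$ is the supremum norm. The Euclidean norm is $\|\cdot\|$. We write $\Pc_k$ for the univariate polynomials of degree at most $k$ and $\Pi_k$ for the orthogonal projection onto $\Pc_k$ with respect to $\|\cdot\|_2$. For a polynomial $Q$, $|Q|_1$ is the sum of the absolute values of its coefficients. For $S\subset\{1,\ldots,d\}$ we set $x^S=\prod_{i\in S}x_i$ and $\partial_S=\prod_{i\in S}\partial_{x_i}$.

The letters $c,C$ denote positive constants which may change from line to line and depend only on the fixed parameters, never on $d$, $N$ or $k$. Asymptotic notation refers to $d\to\infty$ and is uniform in the space variable. Theorem numbers in \citet{Gonon21} refer to the first arXiv version.

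\section{Random neural networks: preliminary results}\label{sec:prelim}

Let $\varrho(z)=\max(z,0)$ and $\nu>1$. Let $A_1,\ldots,A_N$ be i.i.d.\ with the multivariate $t$-distribution $t_\nu(0,I_d)$. Independently, let $B_1,\ldots,B_N$ be i.i.d.\ with a density $\pi_{\mathrm b}$ satisfying $1/\pi_{\mathrm b}(z)\le C(1+|z|)^\gamma$ for some $\gamma\ge0$ and all $z\in\R$. The random neural network with output weights $W\in\R^N$ is
\[
H^{A,B}_W(x)=\sum_{j=1}^NW_j\,\varrho(A_j\cdot x+B_j).
\]
These are the assumptions of \citet{Gonon21}. We may and do write $A_j=\zeta_jZ_j$, where the $Z_j$ are standard normal vectors, $\nu/\zeta_j^2\sim\chi^2(\nu)$, $\zeta_j>0$, and all these variables are independent.

Our lower bounds hold for larger classes. For $a=(a_1,\ldots,a_N)\in(\R^d)^N$ let
\[
\Sc(a)=\Big\{x\mapsto\sum_{j=1}^Nh_j(a_j\cdot x)\ \Big|\ h_1,\ldots,h_N\in C(\R)\Big\},\qquad\Sc_N=\bigcup_a\Sc(a).
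\]
Then $H^{A,B}_W\in\Sc(A)=\Sc(Z)$, and $\Sc_N$ contains every network with one hidden layer of width $N$ and a continuous activation function. Each $h_j$ is a locally uniform limit of polynomials with rational coefficients. Hence infima over $\Sc(A)$ are measurable, and it suffices to prove our estimates for smooth $h_j$.

We use two standard facts. The first is Gaussian hypercontractivity \citep[Theorem~5.10]{Janson97}: a polynomial $P$ of degree at most $k$ in independent standard normal variables satisfies
\begin{equation}\label{eq:hyper}
\|P\|_{L^p(\P)}\le(p-1)^{k/2}\|P\|_{L^2(\P)},\qquad p\ge2.
\end{equation}
The second is that a polynomial $Q$ of degree at most $k\in\N$ in $d$ variables satisfies
\begin{equation}\label{eq:coeff}
|Q|_1\le(Cd)^k\|Q\|_2 .
\end{equation}
Indeed, $Q$ is a combination of at most $(d+1)^k$ orthonormal products of Legendre polynomials, and by the three-term recurrence each product has $|\cdot|_1\le C^k$.

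The next result gives all our upper bounds. Its essential feature is the factor $d^{k/2}$.

\begin{proposition}\label{prop:poly}
Let $d,k\in\N$, $N\ge3$ and $R=4\max(1,M)\sqrt{d\log N}$. Every polynomial $Q$ on $\R^d$ of degree at most $k$ satisfies
\[
\E\Big[\inf_{W\in\R^N}\|H^{A,B}_W-Q\|_\infty\Big]\le\frac{C\,|Q|_1\,R^{k+\gamma+2}}{\sqrt N}.
\]
\end{proposition}

\begin{proof}
Write $Q(x)=\sum_\alpha c_\alpha x^\alpha$ and assume $|Q|_1=1$.

\textit{Step 1:} Let $\mathrm{He}_\alpha$ be the products of monic Hermite polynomials, so that $\E[\mathrm{He}_\alpha(Z_1)^2]=\alpha!\le|\alpha|!$. Set
\[
p(t)=\sum_\alpha c_\alpha\mathrm{He}_\alpha(Z_1)\frac{t^{|\alpha|}}{|\alpha|!}.
\]
Gaussian integration by parts gives $\E[p(Z_1\cdot x)]=Q(x)$. Fix a smooth $\chi\colon\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\tilde p(t)=p(t)\chi(t/R)$ and $\tilde Q(x)=\E[\tilde p(Z_1\cdot x)]$.

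For $x$ in the cube, $Z_1\cdot x$ is centred normal with standard deviation at most $R/(4\sqrt{\log N})$. Hence $\P(|Z_1\cdot x|>R)\le2N^{-8}$ and
$\|(Z_1\cdot x)^l\|_{L^4(\P)}\le(4l)^{l/2}(R/4)^l\le R^l\sqrt{l!}$. H\"older's inequality with exponents $2,4,4$ yields
\begin{equation}\label{eq:bias}
\|Q-\tilde Q\|_\infty\le2R^kN^{-2}.
\end{equation}

\textit{Step 2:} Since $\tilde p$ has compact support, $\tilde p(t)=\int_\R\zeta^{-2}\tilde p''(-b/\zeta)\varrho(\zeta t+b)\,db$ for every $\zeta>0$. Therefore $\tilde Q(x)=\E[V_1\varrho(A_1\cdot x+B_1)]$ with
\[
V_1=\frac{\mathbf 1_{[1,2]}(\zeta_1)\,\tilde p''(-B_1/\zeta_1)}{\P(1\le\zeta_1\le2)\,\zeta_1^2\,\pi_{\mathrm b}(B_1)}.
\]
On $\{V_1\ne0\}$ we have $|B_1|\le4R$ and $\|A_1\|\le2\|Z_1\|$. The second derivative of $t^l\chi(t/R)$ is bounded by $C(l+1)^2(2R)^l$. So \eqref{eq:hyper} gives
\[
\|V_1\|_{L^4(\P)}\le CR^\gamma\max_{l\le k}\frac{(l+1)^2(2R)^l3^{l/2}}{\sqrt{l!}}\le CR^{k+\gamma}.
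\]
Define $V_j$ in the same way from $(Z_j,\zeta_j,B_j)$ and take $W_j=V_j/N$. We now proceed as in \citet[Theorem~2.1]{Gonon21}. Let $\varepsilon_j$ be independent Rademacher variables. Symmetrization and the contraction inequality \citep[Theorem~4.12]{LT91} show that
\begin{align*}
\E[\|H^{A,B}_W-\tilde Q\|_\infty]&\le\frac4N\E\Big[\sup_{x\in[-M,M]^d}\Big|\sum_{j=1}^N\varepsilon_j|V_j|(A_j\cdot x+B_j)\Big|\Big]\\
&\le\frac4{\sqrt N}\Big(M\sqrt d\,\E[V_1^2\|A_1\|^2]^{1/2}+\E[V_1^2B_1^2]^{1/2}\Big)\le\frac{CR^{k+\gamma+2}}{\sqrt N},
\end{align*}
where we used $\E[\|Z_1\|^4]\le3d^2$. Together with \eqref{eq:bias} this proves the claim.
\end{proof}

\section{Lower bounds for shallow neural networks}\label{sec:lower}

In this section we prove two constraints on sums of ridge functions, neither of which involves the size of the weights. Both come from the following integration by parts formula. For $b>0$ consider on $(-b,b)$ the functions
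\[
\psi_b(y)=\frac1b\cos^2\Big(\frac{\pi y}{2b}\Big),\qquad\ell_b(y)=\tan\Big(\frac{\pi y}{2b}\Big).
\]
Then $\psi_b$ is a probability density which vanishes at $\pm b$, and $\psi_b'=-(\pi/b)\ell_b\psi_b$. Under $\psi_b$ the function $\ell_b$ has mean $0$ and variance $1$. Consequently, if $\xi$ has independent coordinates with density $\psi_b$ and $\ell_b$ is applied coordinatewise, then the variables $\ell_b(\xi)^S$ are orthonormal, and for smooth $F$
\begin{equation}\label{eq:ibp}
\E[\partial_SF(\xi)]=(\pi/b)^{|S|}\,\E[F(\xi)\,\ell_b(\xi)^S].
\end{equation}

\subsection{Bounds for random directions}

For a continuous function $f$ on the cube let $f_i(y)=\E[f(X)\mid X_i=y]$, and for $k\in\N$ define the seminorm
\[
[f]_k=\Big(\sum_{i=1}^d\|f_i-\Pi_{k-1}f_i\|_2^2\Big)^{1/2}.
\]
This is the norm of the orthogonal projection of $f$ onto the additive functions whose summands are orthogonal to $\Pc_{k-1}$. In particular $[f]_k\le\|f\|_2$.

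\begin{theorem}\label{thm:random}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, let $k\le\log d$ be odd and let $N\le d^{k-4}(\log d)^{-4k}$. Then with probability at least $1-3/d$,
\[
[f]_k\le d^{-1}\|f\|_2\qquad\text{for all }f\in\Sc(Z_1,\ldots,Z_N).
\]
\end{theorem}

\begin{remark}
The class $\Sc(Z)$ depends only on the directions of the $Z_j$. The theorem, and with it the lower bound in Theorem~\ref{thm:curve}, therefore applies to i.i.d.\ hidden weights with any rotation-invariant law.
\end{remark}

\begin{proof}
Fix $i$. For $J\subset\{1,\ldots,d\}\setminus\{i\}$ let $\Gamma$ be the matrix with entries $\Gamma_{j,S}=Z_j^S$, where $j\le N$ and $S\subset J$, $|S|=k$. Let $b=(Z_{j,i}^k)_{j\le N}$ and
\[
\Delta(i,J)=\min\big(1,\ \inf\{2^k\|q\|\mid\Gamma q=b\}\big),\qquad\inf\emptyset=\infty .
\]
Below, $J$ is random and independent of $Z$. It contains each $l\neq i$ independently with probability $1/2$, and $\E_J$ denotes the average over $J$.

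\textit{Step 1:} We fix $Z$ and show that every $f\in\Sc(Z)$ satisfies
\begin{equation}\label{eq:step1}
\|f_i-\Pi_{k-1}f_i\|_2^2\le\E_J[\Delta(i,J)^2]\,\|f\|_2^2 .
\end{equation}
The uniform density on $[-M,M]$ is the average of the densities $\psi_M$ and $1/M-\psi_M$. So we can generate $X$ as follows. Given $J$, the coordinates are independent, $X_i$ is uniform, $X_l$ has density $\psi_M$ for $l\in J$, and the other coordinates have density $1/M-\psi_M$. With $F_J(y)=\E[f(X)\mid J,X_i=y]$ we have $f_i=\E_J[F_J]$.

Let $f(x)=\sum_jh_j(Z_j\cdot x)$ with smooth $h_j$, and suppose $\Gamma q=b$. Then $f$ solves the PDE
\[
\partial_{x_i}^kf=\sum_jZ_{j,i}^k\,h_j^{(k)}(Z_j\cdot x)=\sum_Sq_S\,\partial_Sf .
\]
Applying \eqref{eq:ibp} in the coordinates belonging to $J$, and then the Cauchy-Schwarz inequality, we obtain
\begin{align*}
|F_J^{(k)}(y)|&=\Big(\frac\pi M\Big)^k\,\Big|\E\Big[f(X)\sum_Sq_S\ell_M(X)^S\ \Big|\ J,X_i=y\Big]\Big|\\
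&\le\Big(\frac\pi M\Big)^k\|q\|\;\E[f(X)^2\mid J,X_i=y]^{1/2}.
\end{align*}
The Poincar\'e inequality on $[-M,M]$ reads $\|F-\Pi_0F\|_2\le(2M/\pi)\|F'\|_2$. Choose $P\in\Pc_{k-1}$ such that the derivatives of $F_J-P$ of orders $0,\ldots,k-1$ have mean zero, and apply this inequality $k$ times. This gives
\[
\|F_J-\Pi_{k-1}F_J\|_2\le2^k\|q\|\,\E[f(X)^2\mid J]^{1/2}.
\]
By Jensen's inequality the same bound holds with $1$ in place of $2^k\|q\|$, whether or not $q$ exists. Hence it holds with $\Delta(i,J)$. Averaging over $J$ and using the Cauchy-Schwarz inequality proves \eqref{eq:step1}.

\textit{Step 2:} We show that $\E[\Delta(i,J)^2]\le3d^{-4}$, where the expectation is over $Z$ and $J$. Let $\Gamma_j$ be the $j$-th row of $\Gamma$, let $\delta_j$ be its distance from the span of the other rows, and put $D=(d/(16k))^k$.

The number of $l\in J$ with $|Z_{j,l}|\ge1/2$ is binomial with $d-1$ trials and success probability greater than $0.3$. By Hoeffding's inequality it is at least $d/4$ with probability at least $1-e^{-cd}$. In that case
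\[
\|\Gamma_j\|^2\ge\binom{\lceil d/4\rceil}{k}4^{-k}\ge D.
\]
Next, condition on $J$ and the other rows, and let $v_1,\ldots,v_n$, $n<N$, be an orthonormal basis of the span of these rows. Each $v_l\cdot\Gamma_j$ is a polynomial of degree $k$ in $Z_j$ with second moment $1$. For $p=2(\log d)^2$, the triangle inequality and \eqref{eq:hyper} bound the $L^{p/2}$-norm of $\sum_l(v_l\cdot\Gamma_j)^2$ by $Np^k$. So this sum exceeds $e^2Np^k$ with probability at most $e^{-p}$. For large $d$ we have $16kp\le(\log d)^4$, and hence $e^2Np^k\le D/2$.

It follows that the event $E=\{\min_j\delta_j^2\ge D/2\}$ satisfies
\[
\P(E^c)\le N(e^{-cd}+e^{-p})\le d^{-4}
\]
for large $d$, because $N\le e^{(\log d)^2}$. On $E$ the matrix $\Gamma\Gamma^\top$ is invertible, and the diagonal entries of its inverse are $\delta_j^{-2}$. The vector $q=\Gamma^\top(\Gamma\Gamma^\top)^{-1}b$ solves $\Gamma q=b$ and has $\|q\|^2=b^\top(\Gamma\Gamma^\top)^{-1}b$. Since $i\notin J$, the vector $b$ is independent of $(J,\Gamma)$. Its entries are independent, have variance at most $(2k)^k$, and are centred because $k$ is odd. Thus, for large $d$,
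\[
\E[4^k\|q\|^2\mathbf 1_E]\le(8k)^k\,\frac{2N}D=2N\Big(\frac{128k^2}d\Big)^k\le2d^{-4}.
\]
This proves the claim of Step 2.

Summing over $i$ and applying Markov's inequality, we find that $\sum_i\E_J[\Delta(i,J)^2]\le d^{-2}$ with probability at least $1-3/d$. The theorem now follows from \eqref{eq:step1}.
\end{proof}

\subsection{Bounds for arbitrary directions}

The next result is independent of the directions. It concerns the mean of a network when a fraction $p$ of the coordinates is released from the left end of the interval. This mean is close to a polynomial in $p$ whose degree is logarithmic in the width.

\begin{theorem}\label{thm:arbitrary}
Let $0<\eta<M/10$. There exist $p_0\in(0,1)$ and absolutely continuous probability measures $\beta_0,\beta_1$ on $[-M,M]$, depending only on $M$ and $\eta$, with
\[
\beta_0([-M,-M+5\eta])=1,\qquad\beta_1([M-5\eta,M])>0,
\]
such that $\mu_p=((1-p)\beta_0+p\beta_1)^{\otimes d}$ has the following property. For all $d,N,k\in\N$ and $f\in\Sc_N$ there is $P\in\Pc_k$ with
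\begin{equation}\label{eq:arb}
\sup_{0\le p\le p_0}\Big|\int f\,d\mu_p-P(p)\Big|\le2^{-k}N\,\|f\|_{L^2(\mu_{p_0})}.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1:} Let $I=[-M+2\eta,M-2\eta]$ and $y_*=-M+3\eta$. Let $\omega$ be a continuous, strictly positive probability density on $I$ with mean $y_*$. A suitable exponential density has these properties. Define
\[
\beta_0=\delta_{y_*}*\psi_\eta*\psi_\eta,\qquad\beta_1=\omega*\psi_\eta*\psi_\eta .
\]
These measures have the stated supports. Put $v(y)=\int_I(z-y)^+\omega(z)\,dz-(y_*-y)^+$. Since $\omega$ has mean $y_*$, Taylor's formula at the left end of $I$ gives
\begin{equation}\label{eq:second}
\int_IF\omega\,dy-F(y_*)=\int_IF''v\,dy\qquad\text{for }F\in C^2(I).
\end{equation}
Let $\chi=(\int_Iv^2/\omega\,dy)^{1/2}<\infty$ and choose $p_0\in(0,1)$ with $\pi^2\eta^{-2}\chi\sqrt{p_0}\le1/2$. Let $\lambda=(1-p_0)\delta_{y_*}+p_0\,\omega\,dy$. Then $v\,dy=\varphi\,d\lambda$, where $\varphi=v/(p_0\omega)$ on $I\setminus\{y_*\}$ and $\varphi(y_*)=0$. Moreover $\int\varphi^2d\lambda=\chi^2/p_0$.

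\textit{Step 2:} Let $f(x)=\sum_jh_j(a_j\cdot x)$ with smooth $h_j$. Let $\xi,\xi'\in\R^d$ be independent with independent $\psi_\eta$-distributed coordinates, and set
\[
F(y)=\E[f(y+\xi+\xi')],\qquad G(y)=\E[f(y+\xi+\xi')^2]^{1/2}.
\]
Fix $1\le l\le d$ and consider the matrix $\mathbf D(y)=(\partial_S\partial_{S'}F(y))_{|S|=|S'|=l}$. We apply \eqref{eq:ibp} to $\xi$ with the set $S$ and to $\xi'$ with the set $S'$. Bessel's inequality then bounds the Frobenius norm of $\mathbf D(y)$, and hence its operator norm, by $(\pi/\eta)^{2l}G(y)$.

On the other hand, $\mathbf D(y)$ is a linear combination of the matrices $u_ju_j^\top$, where $u_j=(a_j^S)_{|S|=l}$. Let $\mathbf P$ be the orthogonal projection onto the span of $u_1,\ldots,u_N$. It does not depend on $y$, and $\mathbf D(y)=\mathbf P\mathbf D(y)\mathbf P$. The $S$-th column of $\mathbf P$ has squared norm $\mathbf P_{S,S}$. Therefore
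\begin{equation}\label{eq:leverage}
|\partial_S^2F(y)|\le\mathbf P_{S,S}\,(\pi/\eta)^{2l}G(y)\quad\text{for all }y,\qquad\sum_{|S|=l}\mathbf P_{S,S}\le N.
\end{equation}

\textit{Step 3:} We expand the product measure and use \eqref{eq:second} in each coordinate belonging to $S$. This gives
\[
\int f\,d\mu_{p_0+z}=\int F\,d\big(\lambda+z(\omega\,dy-\delta_{y_*})\big)^{\otimes d}=\sum_Sz^{|S|}\int\partial_S^2F(y)\,\varphi(y)^S\,\lambda^{\otimes d}(dy).
\]
Note that $\int G^2d\lambda^{\otimes d}=\int f^2d\mu_{p_0}$. By \eqref{eq:leverage} and the Cauchy-Schwarz inequality, the coefficient of $z^l$ is bounded in modulus by
\[
N\Big(\frac{\pi^2\chi}{\eta^2\sqrt{p_0}}\Big)^l\|f\|_{L^2(\mu_{p_0})}\le N(2p_0)^{-l}\|f\|_{L^2(\mu_{p_0})}.
\]
Hence \eqref{eq:arb} holds when $P$ is the Taylor polynomial of degree $k$ at $p_0$. This polynomial depends continuously on $f$ in the supremum norm, so the bound extends to continuous $h_j$.
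\end{proof}

\section{The max-call price in high dimensions}\label{sec:price}

\subsection{Formulation of the pricing problem}

Fix $\sigma,T>0$, $\rho\in[0,1)$ and $K\ge0$, and set
\[
s=\sigma\sqrt{(1-\rho)T},\qquad m=M/s,\qquad r=\sqrt{2\log d}.
\]
Let $G_0,G_1,\ldots$ be independent standard normal variables and $U=\exp(\sigma\sqrt{\rho T}G_0-\sigma^2T/2)$. In the Black-Scholes model with volatilities $\sigma$, pairwise correlations $\rho$ and zero interest rate, the max-call with strike $K$ has the price
\begin{equation}\label{eq:price}
H_d(x)=\E\Big[\Big(\max_{i\le d}Ue^{x_i+sG_i}-K\Big)^+\Big]
\end{equation}
at the log-prices $x\in\R^d$. This is the function $u_d(T,\exp(x))$ of \citet[Section~5.3]{Gonon21}.

Let $\Psi(y)=\E[(Ue^y-K)^+]$ and $w=\E[U]=e^{-s^2/2}$, so that $H_d(x)=\E[\Psi(\max_i(x_i+sG_i))]$ and $|\Psi(y)-we^y|\le K$. Write $\Phi$ for the standard normal distribution function, $\bPhi=1-\Phi$ and $\phi_t(y)=\bPhi(t-y/s)$. The tail formula for expectations gives, as in \citet[Proposition~2.1]{EGJS22},
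\begin{equation}\label{eq:rep}
H_d(x)=\int_\R\kappa(t)\Big(1-\prod_{i=1}^d(1-\phi_t(x_i))\Big)dt,\qquad\kappa(t)=se^{st}\,\E[U\mathbf 1_{\{Ue^{st}>K\}}].
\end{equation}
Here $0\le\kappa(t)\le se^{st}$ for all $t$, and $\kappa(t)\ge1$ for large $t$.

For $t\ge1$ we have $\bPhi(t)\le e^{-t^2/2}$ and $t\le\Phi'(t)/\bPhi(t)\le t+1$. Hence for each fixed $b\in\R$
\begin{equation}\label{eq:tails}
\bPhi(r+b)=d^{-1}e^{-br+O(\log r)},\qquad\int_{r+b}^\infty\kappa(t)\bPhi(t-m)\,dt\le d^{-1}e^{(s+m-b)r+O(1)}.
\end{equation}
The variables $\max_{i\le n}G_i-\sqrt{2\log n}$ tend to zero in probability, and for $n\geq2$ they exceed $t\geq0$ with probability at most $e^{-t\sqrt{2\log n}}$. By uniform integrability, for fixed $y$ and $n\to\infty$,
\begin{equation}\label{eq:max}
\E\big[\Psi\big(y+s\max_{i\le n}G_i\big)\big]=(w+o(1))\,e^{y+s\sqrt{2\log n}}.
\end{equation}
As $H_d$ is non-negative and increasing in each coordinate, $\|H_d\|_\infty=(w+o(1))e^{M+sr}$. This tends to infinity but is $d^{o(1)}$.

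\subsection{Structure under the uniform distribution}

Let $\alpha_t=\E[\phi_t(X_1)]$ and
\[
g_d(y)=\int_\R\kappa(t)(1-\alpha_t)^{d-1}\phi_t(y)\,dt .
\]
By \eqref{eq:rep}, $\E[H_d(X)\mid X_i=y]$ equals $g_d(y)$ up to an additive constant. The next lemma says that $H_d$ is essentially additive, and that $g_d$ is a boundary layer which requires polynomials of degree of order $\sqrt{mr}$.

\begin{lemma}\label{lem:structure}
Let $e_d(y)=e^{-r(M-y)/s}$. Then the following statements hold.
\begin{itemize}
\item[(i)] $\|g_d\|_2=d^{-1+o(1)}$ and $\|g_d/g_d(M)-e_d\|_2=o(\|e_d\|_2)$.
\item[(ii)] If $k=k_d\geq0$ and $k/\sqrt{mr}\to\theta\in[0,\infty)$, then $\|g_d-\Pi_kg_d\|_2^2/\|g_d\|_2^2\to e^{-\theta^2}$.
\item[(iii)] The function $H_d^{\mathrm{add}}(x)=\E[H_d(X)]+\sum_i(g_d(x_i)-\Pi_0g_d)$ satisfies $\|H_d-H_d^{\mathrm{add}}\|_2\le d^{-1+o(1)}$.
\item[(iv)] $\Var(H_d(X))=(1+o(1))\,d\,\|g_d\|_2^2=d^{-1+o(1)}$.
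\end{itemize}
\end{lemma}

\begin{proof}
Throughout we use $\bPhi(t+m)\le\phi_t\le\bPhi(t-m)$ on $[-M,M]$. For $t\le r-m-1$ we have $\alpha_t\ge\bPhi(r-1)$. So \eqref{eq:tails} gives, for large $d$,
\begin{equation}\label{eq:left}
\int_{-\infty}^{r-m-1}\kappa(t)(1-\alpha_t)^{(d-2)/2}\,dt\le e^{sr}\exp(-e^{r/2}),
\end{equation}
which is smaller than any fixed negative power of $d$.

\textit{Proof of (i):} By \eqref{eq:left} and \eqref{eq:tails}, $g_d\le d^{-1+o(1)}$. For $t\in[r+m,r+m+1]$ we have $\alpha_t\le\bPhi(r)\le1/d$, and therefore
\[
g_d(y)\ge e^{-1}\bPhi(r+2m+1)=d^{-1}e^{-(2m+1)r+O(\log r)}.
\]
This proves the first claim. Let $b=s+3m+2$, and define $\tilde g$ like $g_d$ but with the integral restricted to $|t-r|\le b$. By \eqref{eq:left} and \eqref{eq:tails}, $0\le g_d-\tilde g\le d^{-1}e^{-(2m+2)r+O(1)}$. Hence $g_d=(1+o(1))\tilde g$.

For $|t-r|\le b$ we have $\phi_t'/\phi_t=(r+O(1))/s$, so the same holds for $\tilde g'/\tilde g$. Substitute $u=r(M-y)/s$ and put $z=mr$. Then $u\in[0,2z]$, the uniform measure becomes $du/(2z)$, $e_d(y)=e^{-u}$ and
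\[
g_d(y)/g_d(M)=(1+o(1))\,e^{-(1+o(1))u}.
\]
Thus $\|e_d\|_2^2=(1+o(1))/(4z)$, and $\|g_d/g_d(M)-e_d\|_2^2=o(1/z)$ by dominated convergence.

\textit{Proof of (ii):} By (i) we may replace $g_d$ with $e_d$. The Legendre polynomials $\mathcal L_j$ satisfy $|\mathcal L_j|\le1$ on $[-1,1]$ and
\[
\mathcal L_j\Big(1-\frac uz\Big)=\sum_{l=0}^j\frac{(j+l)!}{(j-l)!}\,\frac1{(l!)^2}\Big(-\frac u{2z}\Big)^l,\qquad\frac{(j+l)!}{(j-l)!}\le(j(j+1))^l .
\]
If $j/\sqrt z\to\vartheta\in[0,\infty)$, the sum converges to $\sum_{l\ge0}(-\vartheta^2u/2)^l/(l!)^2$. The integral of this series against $e^{-u}du$ over $[0,\infty)$ is $e^{-\vartheta^2/2}$. By dominated convergence and a subsequence argument, uniformly for $j\le k$,
\[
\E\big[e_d(X_1)\mathcal L_j(X_1/M)\big]=\frac1{2z}\int_0^{2z}e^{-u}\mathcal L_j\Big(1-\frac uz\Big)du=\frac{e^{-j^2/(2z)}+o(1)}{2z}.
\]
The functions $\sqrt{2j+1}\,\mathcal L_j(\cdot/M)$ are orthonormal. Hence
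\[
\|\Pi_ke_d\|_2^2=\frac1{4z^2}\sum_{j=0}^k(2j+1)\big(e^{-j^2/z}+o(1)\big)=\frac{1-e^{-\theta^2}+o(1)}{4z},
\]
which proves (ii).

\textit{Proof of (iii):} Fix $t$, write $1-\phi_t(X_i)=(1-\alpha_t)-(\phi_t(X_i)-\alpha_t)$ and expand the product in \eqref{eq:rep} into orthogonal terms. The terms with at most one centred factor make up $H^{\mathrm{add}}_d$. With $v_t=\Var(\phi_t(X_1))$, the remaining terms have total squared norm
\[
\sum_{l=2}^d\binom dlv_t^l(1-\alpha_t)^{2(d-l)}\le\binom d2v_t^2\big((1-\alpha_t)^2+v_t\big)^{d-2}\le d^2\,\bPhi(t-m)^4(1-\alpha_t)^{d-2}.
\]
Here we used $v_t\le\bPhi(t-m)^2$ and $\E[(1-\phi_t(X_1))^2]\le1-\alpha_t$. Minkowski's integral inequality, \eqref{eq:left} and \eqref{eq:tails} now give
\[
\|H_d-H^{\mathrm{add}}_d\|_2\le de^{sr}\exp(-e^{r/2})+d\,\bPhi(r-2m-1)\int_{r-m-1}^\infty\kappa(t)\bPhi(t-m)\,dt\le d^{-1+o(1)}.
\]

\textit{Proof of (iv):} By (ii) with $k=0$, $\Var(H^{\mathrm{add}}_d(X))=(1+o(1))d\|g_d\|_2^2$. The claim follows from (i) and (iii).
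\end{proof}

\subsection{Uniform approximation by polynomials}

\begin{lemma}\label{lem:uniform}
Let $\delta>0$. For all large $d$ there is a polynomial $Q$ of degree at most $e^{(m+\delta)r}$ with $\|H_d-Q\|_\infty\le e^{-r^3}$.
\end{lemma}

\begin{proof}
Put $t_0=r-m-\delta/2$ and $b=e^{(2m+\delta)r}$, and let $d$ be large. For $t\le t_0$ the product in \eqref{eq:rep} is at most $\Phi(r-\delta/2)^d\le\exp(-e^{\delta r/4})$. The part of \eqref{eq:rep} with $t\ge r^2$ is at most $d\int_{r^2}^\infty\kappa(t)\bPhi(t-m)\,dt\le e^{-r^4/4}$.

For $t\ge t_0$ the product equals $\exp(-\sum_ih_t(x_i))$ with $h_t=-\log(1-\phi_t)$. By \eqref{eq:tails},
\[
0\le\sum_ih_t(x_i)\le2d\,\bPhi(r-2m-\delta/2)\le b .
\]
The entire extension of $\bPhi$ satisfies $|\bPhi(u+iv)|\le e^{v^2/2}\bPhi(u)$, as one sees by integrating along a horizontal ray. So $|\phi_t(y)|\le e^{2m^2}\bPhi(t_0-2m)\le1/2$ for complex $|y|\le2M$. On this disc $h_t$ is holomorphic and bounded by $1$. Its Taylor polynomial $\tilde h_t$ of degree $\lceil r^4\rceil$ therefore has error at most $2^{-r^4}$ on $[-M,M]$. In particular $\sum_i\tilde h_t(x_i)\in[-1,b+1]$.

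We use Bernstein's theorem \citep[Theorem~8.2]{Trefethen13}: a function which is holomorphic and bounded by $L$ in the Bernstein ellipse of an interval with parameter $\lambda>1$ is, on that interval, within $2L\lambda^{-n}/(\lambda-1)$ of a polynomial of degree $n$. For $[-1,b+1]$ and $\lambda=\exp(b^{-1/2})$ the ellipse lies in $\{\operatorname{Re}y\ge-2\}$. Hence there is a polynomial $q$ of degree $\lceil\sqrt b\,r^4\rceil$ with $|q(y)-e^{-y}|\le2e^2\sqrt b\,e^{-r^4}$ on $[-1,b+1]$. Consequently
\[
\Big|q\Big(\sum_i\tilde h_t(x_i)\Big)-\prod_i(1-\phi_t(x_i))\Big|\le2e^2\sqrt b\,e^{-r^4}+ed\,2^{-r^4}\le e^{-r^4/2}.
\]
The polynomial
\[
Q(x)=\int_{-\infty}^{r^2}\kappa(t)\,dt-\int_{t_0}^{r^2}\kappa(t)\,q\Big(\sum_i\tilde h_t(x_i)\Big)dt
\]
has degree at most $\lceil\sqrt b\,r^4\rceil\lceil r^4\rceil\le e^{(m+\delta)r}$, and
\[
\|H_d-Q\|_\infty\le e^{sr}\exp(-e^{\delta r/4})+e^{sr^2-r^4/2}+e^{-r^4/4}\le e^{-r^3}.\qedhere
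\]
\end{proof}

\section{Learning the max-call price}\label{sec:learning}

We now combine the preceding results. Throughout this section $H_d$ is the price \eqref{eq:price} and $A,B$ are as in Section~\ref{sec:prelim}.

\subsection{Error bounds for uniform sampling}

\begin{theorem}\label{thm:curve}
Let $N=N_d$ satisfy $\log N/(\log d)^{5/4}\to\tau\in[0,\infty)$, and set
\[
\Ec_d=\frac{\inf_{W\in\R^N}\|H^{A,B}_W-H_d\|_2^2}{\Var(H_d(X))},\qquad\Ec_d^*=\frac{\inf_{f\in\Sc(A)}\|f-H_d\|_2^2}{\Var(H_d(X))}.
\]
If $\tau>0$, then both $\Ec_d$ and $\Ec_d^*$ converge in probability to
\[
\exp\Big(-\frac{s\,\tau^2}{\sqrt2\,M}\Big).
\]
If $\tau=0$, and in particular if $N$ grows polynomially in $d$, then $\P(\Ec_d\ge\Ec_d^*\ge1-\varepsilon)\to1$ for every $\varepsilon>0$.
\end{theorem}

\begin{remark}\label{rmk:trained}
Under the uniform distribution the difficulty comes from the isotropic directions. Approximate $u\mapsto e^{-u}$ in $L^2([0,\infty))$ by a fixed piecewise linear function with compact support. Lemma~\ref{lem:structure} then shows that for each $\varepsilon>0$ a ReLU network with $O_\varepsilon(d)$ nodes, with weights parallel to the coordinate axes, leaves at most a fraction $\varepsilon$ of the variance unexplained for large $d$. So trained networks need $O_\varepsilon(d)$ nodes where random ones need $\exp(\Theta((\log d)^{5/4}))$.
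\end{remark}

\begin{proof}
Let $\theta=\tau/\sqrt{\sqrt2\,m}$. Then $\log N/(\sqrt{mr}\,\log d)\to\theta$, and the claimed limit is $e^{-\theta^2}$. Write $\varsigma^2=\Var(H_d(X))$, so that $\varsigma=d^{-1/2+o(1)}$. Since $\Ec_d^*\le\Ec_d$, it suffices to bound $\Ec_d^*$ from below and $\Ec_d$ from above.

\textit{Step 1:} Let $k$ be the smallest odd integer with $k(\log d-4\log\log d)\ge\log N+4\log d$. Then $k/\sqrt{mr}\to\theta$, and the hypotheses of Theorem~\ref{thm:random} hold for large $d$. With probability at least $1-3/d$, every $f\in\Sc(A)$ therefore satisfies
\[
[H_d]_k\le[f]_k+[H_d-f]_k\le d^{-1}\|H_d\|_2+(1+d^{-1})\|f-H_d\|_2 .
\]
By Lemma~\ref{lem:structure}, $[H_d]_k^2=d\|g_d-\Pi_{k-1}g_d\|_2^2=(e^{-\theta^2}+o(1))\varsigma^2$. Also $d^{-1}\|H_d\|_2\le d^{-1+o(1)}=o(\varsigma)$. Hence $\Ec_d^*\ge e^{-\theta^2}-o(1)$ on this event. This proves the lower bound for all $\tau\geq0$.

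\textit{Step 2:} Let $\tau>0$ and $\varepsilon\in(0,1)$. Take $k=\lfloor(1-\varepsilon)\log N/\log d\rfloor$ and
\[
Q(x)=\E[H_d(X)]+\sum_{i=1}^d\big(\Pi_kg_d(x_i)-\Pi_0g_d\big).
\]
By Lemma~\ref{lem:structure},
\[
\|H_d-Q\|_2\le\sqrt d\,\|g_d-\Pi_kg_d\|_2+d^{-1+o(1)}=\big(e^{-(1-\varepsilon)^2\theta^2/2}+o(1)\big)\varsigma .
\]
Applying \eqref{eq:coeff} in dimension one gives $|Q|_1\le d^{O(1)}C^k=N^{o(1)}$. In Proposition~\ref{prop:poly} we have $R=d^{1/2+o(1)}$, and so $R^{k+\gamma+2}=N^{(1-\varepsilon)/2+o(1)}$. Thus
\[
\E\Big[\inf_W\|H^{A,B}_W-Q\|_\infty\Big]\le N^{-\varepsilon/2+o(1)}=o(\varsigma).
\]
By Markov's inequality, $\Ec_d\le e^{-(1-\varepsilon)^2\theta^2}+\varepsilon$ with probability tending to one. Since $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

We turn to the prediction error. Suppose the data $(X^{(l)},Y^{(l)})$, $l\le n$, are i.i.d.\ and independent of $(A,B)$, with $X^{(1)}$ uniform on the cube, $\E[|Y^{(1)}|^2]<\infty$ and $\E[Y^{(1)}\mid X^{(1)}]=H_d(X^{(1)})$. Let $\widehat W_n$ be the least squares estimator of the output weights. For $L\in(0,\infty]$ let $T_L(u)=\max(\min(u,L),-L)$ be the truncation used in \citet[Corollary~5.4(i)]{Gonon21}.

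\begin{corollary}\label{cor:learning}
Let $N=\lceil\exp((\log d)^{5/4})\rceil$.
\begin{itemize}
\item[(i)] Every random output vector $W$ satisfies $\E[\|H^{A,B}_W-H_d\|_2^2]^{1/2}\ge d^{-1/2-o(1)}$.
\item[(ii)] For every choice of $L=L_d\in(0,\infty]$,
\[
\liminf_{n\to\infty}\E\big[\|T_L(H^{A,B}_{\widehat W_n})-H_d\|_2^2\big]^{1/2}\ge d^{-1-o(1)}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
For this $N$, the quantity $d^pN^{-\alpha}$ decays faster than any power of $d$, for all $p,\alpha>0$. Hence the conclusions of Theorem~3.6 and Corollary~5.4(i)--(iii) in \citet{Gonon21} all fail for the max-call, and they still fail if $N^{-1/2}$ is replaced by any rate $N^{-\alpha}$.
\end{remark}

\begin{proof}
Let $f^*$ be the orthogonal projection of $H_d$ onto the span of the $N$ features. By Theorem~\ref{thm:curve} and Lemma~\ref{lem:structure}(iv), $\|H_d-f^*\|_2\ge d^{-1/2-o(1)}$ with probability tending to one. This proves (i).

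For (ii), fix $d,A,B$ and a basis of the span. By the law of large numbers the empirical normal equations in this basis converge almost surely to the population equations, whose matrix is invertible. Thus $H^{A,B}_{\widehat W_n}\to f^*$ in $\|\cdot\|_2$ almost surely. Since $\|T_L(f^*)\|_2\le\|f^*\|_2\le\|H_d\|_2$, Pythagoras' theorem gives
\[
\|T_L(f^*)-H_d\|_2\ge\|H_d\|_2-\|f^*\|_2\ge\frac{\|H_d-f^*\|_2^2}{2\|H_d\|_2}.
\]
As $T_L$ is $1$-Lipschitz and $\|H_d\|_2\le d^{o(1)}$, the claim follows from Fatou's lemma.
\end{proof}

\subsection{Error bounds for the worst case}

The upper bounds of \citet{Gonon21} hold in the uniform norm and for every input distribution on the cube. In this setting, training the hidden layer or changing its distribution no longer helps to leading order.

\begin{theorem}\label{thm:worst}
Let $0<\delta<M/s$. There is $c>0$ such that the following holds for all large $d$.
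\begin{itemize}
\item[(i)] There is an absolutely continuous probability measure $\mu^d$ on $[-M,M]^d$ such that
\[
\|f-H_d\|_{L^2(\mu^d)}\ge c\,\|H_d\|_\infty
\]
for all $f\in\Sc_N$ with $N\le\exp\exp\big((M/s-\delta)\sqrt{2\log d}\big)$.
\item[(ii)] If $N\ge\exp\exp\big((M/s+\delta)\sqrt{2\log d}\big)$, then
\[
\E\Big[\inf_{W\in\R^N}\|H^{A,B}_W-H_d\|_\infty\Big]\le2\exp\big(-(2\log d)^{3/2}\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Since $\|H_d\|_\infty\to\infty$, the theorem gives \eqref{eq:intro2} for every fixed accuracy and for every accuracy $d^{-p}$ with $p>0$. The resulting width is superpolynomial, but it is $\exp(d^{o(1)})$. The measure $\mu^d$ is a mixture of laws with i.i.d.\ coordinates and does not depend on the network. So the proof of Corollary~\ref{cor:learning}(ii) applies under $\mu^d$ to every distribution of the hidden weights, with the lower bound $c^2\|H_d\|_\infty/2$ for the widths in (i).
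\end{remark}

\begin{proof}
\textit{Proof of (i):} Choose $\eta<M/10$ with $6\eta/s<\delta$, and let $p_0,\beta_0,\beta_1,\mu_p$ be as in Theorem~\ref{thm:arbitrary}. Put $h=H_d/\|H_d\|_\infty$ and $\bar h(p)=\int h\,d\mu_p\in[0,1]$.

We first show that $\bar h$ rises steeply at $0$. Let
\[
b=m-\frac{11\eta}{2s}>m-\delta,\qquad p_1=\frac{2e^{-2br}}{\beta_1([M-5\eta,M])},\qquad n=\lceil de^{-2br}\rceil .
\]
Under $\mu_0$ all coordinates are at most $-M+5\eta$. By \eqref{eq:max}, $\bar h(0)\le e^{-2M+5\eta}+o(1)$. Under $\mu_{p_1}$ the number of coordinates in $[M-5\eta,M]$ is binomial with mean $2de^{-2br}\to\infty$, so it is at least $n$ with probability $1-o(1)$. Discard the other coordinates from the maximum. Since $\sqrt{2\log n}=r-2b+o(1)$, formula \eqref{eq:max} gives
\[
\bar h(p_1)\ge e^{-5\eta-2bs}-o(1)=e^{-2M+6\eta}-o(1).
\]
Hence $\bar h(p_1)-\bar h(0)\ge c_1:=\eta e^{-2M}$ for large $d$. Note that $c_1<1$.

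Let $k=\lceil2e^{(m-\delta)r}\rceil$. Then $k^2p_1\to0$, and for large $d$ we have $2^{-k}N\le c_1/8$ for all $N$ in the stated range. Suppose that some $P\in\Pc_k$ were within $c_1/4$ of $\bar h$ on $[0,p_0]$. Then $|P|\le2$ there, and Markov's inequality for polynomials gives $|P'|\le4k^2/p_0$. This would imply $c_1/2\le P(p_1)-P(0)\le4k^2p_1/p_0$, which is false for large $d$.

By the Hahn-Banach and Riesz theorems there is thus a signed measure $\lambda$ on $[0,p_0]$ of total variation one which annihilates $\Pc_k$ and satisfies $\int\bar h\,d\lambda\ge c_1/4$. Define
\[
\mu^d=\frac12\mu_{p_0}+\frac12\int\mu_p\,|\lambda|(dp).
\]
Let $f\in\Sc_N$ and $\varepsilon=\|f-h\|_{L^2(\mu^d)}$. Then $\|f\|_{L^2(\mu_{p_0})}\le1+2\varepsilon$, and Theorem~\ref{thm:arbitrary} yields
\[
\frac{c_1}4\le\iint|h-f|\,d\mu_p\,|\lambda|(dp)+\Big|\iint f\,d\mu_p\,\lambda(dp)\Big|\le2\varepsilon+\frac{c_1}8(1+2\varepsilon).
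\]
So $\varepsilon\ge c_1/18$. As $\Sc_N$ is invariant under multiplication by scalars, (i) follows with $c=c_1/18$.

\textit{Proof of (ii):} By monotonicity we may assume $N=\lceil\exp(e^{(m+\delta)r})\rceil$. Apply Lemma~\ref{lem:uniform} with $\delta/2$ to obtain $Q$ of degree at most $k=\lceil e^{(m+\delta/2)r}\rceil$. In Proposition~\ref{prop:poly} we have $\log R=O(\log d)$. Together with \eqref{eq:coeff} this gives
\[
|Q|_1R^{k+\gamma+2}\le e^{O(k\log d)}=N^{o(1)}.
\]
The expected error is therefore at most $e^{-r^3}+N^{-1/2+o(1)}\le2e^{-r^3}$.
\end{proof}

\subsection{The numerical example}

The experiment in \citet[Section~5.3]{Gonon21} uses $M=K=T=1$ and $\sigma=\rho=0.2$. For these values the limit in Theorem~\ref{thm:curve} is approximately $e^{-0.126\,\tau^2}$. Our theorems are asymptotic in $d$ and make no numerical prediction for $d=50$. They do indicate why the failure is hard to observe. The price has size $d^{o(1)}$, while its standard deviation is only $d^{-1/2+o(1)}$. An error curve of the form $\|H_d\|_2/\sqrt N$ thus stays above the error of the best constant until $N=d^{1+o(1)}$, and the experiment stops at $N=190$. By Theorem~\ref{thm:curve}, for large $d$ the error cannot fall appreciably below that level until $\log N$ is of order $(\log d)^{5/4}$.

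Finally, our lower bounds hold for all volatilities, including those above the threshold in \citet{Gonon21}. It is therefore the integrability hypothesis which cannot be dropped. That hypothesis is stronger than it appears. If $|\E[e^{i\xi\cdot V}]|\le e^{-C_0\|\xi\|^2}$ with $C_0>1/(2^{3/2}\pi)$, as is assumed there, then Fourier inversion bounds the density of $V$ by $(4\pi C_0)^{-d/2}\le2^{-d/4}$. Every price $\E[F(x+V)]$ with $\|F\|_{L^1(\R^d)}\le\mathrm{poly}(d)$ is then exponentially small in $d$, whereas the max-call price stays bounded away from zero on the cube.

\end{document}
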